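# Exact Stochastic Action Selection for Tabular Sarsa(λ) in Almost Logarithmic Amortized Time

Claude

*Autonomous unpublished manuscript*

**Keywords:** eligibility traces, computational complexity, Boltzmann selection, shallow cuttings, reinforcement learning

## Summary

With eligibility traces, a single reward changes the values of many actions by different amounts. Lazy updating removes the cost of recording these changes. However, the known exact implementations of tabular Sarsa(λ) with accumulating or ordinary replacing traces still inspect all $n$ actions in order to select one. We ask whether drawing an action is easier than computing its probability, and show that it is exponentially easier when real operations have unit cost.

For every nonnegative nondecreasing weight function, including that of Boltzmann selection, an action can be drawn from the exact distribution in $O(\log n\log\log n)$ expected amortized time per step, apart from locating the state. The algorithm rests on a new data structure for sampling from a changing set of lines.

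In contrast, suppose that the weight function is positive and analytic but not a polynomial. Once all actions have been tried, any program built from analytic operations needs $\Omega(n)$ time per step to report the exact normalizing sum, for almost all rewards. This holds for $0<\lambda<1$, with $\lambda$ rational in the case of accumulating traces.

## 1. Introduction

### 1·1 Background

Katayama and Kobayashi [Katayama 99] implemented TD(λ) exactly in time logarithmic in the number of states. Applying their method to Sarsa(λ), they found that action selection remained linear in the number $n$ of actions, and noted that no logarithmic selection algorithm was known. They overcame this for the special traces of [Singh 96], under which only one action per state is eligible. There they could keep the sums of the selection weights in a tree.

Their tree does two jobs: it draws an action, and it supplies the normalizing sum and hence the probability of that action. Which of these jobs can still be done quickly when all the actions are eligible?

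We show that the two jobs separate. With unit-cost real arithmetic, drawing takes $O(\log n\log\log n)$ expected amortized time for all nonnegative nondecreasing weight functions (Theorem 2). Among positive analytic weight functions, only polynomials allow the normalizing sum to be maintained in sublinear time by analytic operations (Theorem 3, for $0<\lambda<1$, with $\lambda$ rational if the traces accumulate).

The upper bound comes from a geometric result (Theorem 1). A special case is uniform sampling from the points in a query halfplane, under insertions and deletions. To our knowledge, the earlier structures for that problem have considerably larger polylogarithmic costs.

### 1·2 Outline

**Chapter 2** defines the problem and reviews earlier methods. **Chapter 3** describes the sampling algorithm for lines. **Chapter 4** applies it to Sarsa(λ) and explains the lower bound. **Chapter 5** discusses the limits of the results. The theorems are stated in **Chapter A** and proved in **Chapter B**.

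## 2. The Complexities of Action Selection

### 2·1 Definitions

**[1] Sarsa(λ)**

Let $Y$ be the set of states and $A$ the set of actions, with $n=|A|\ge4$. Let $\alpha>0$ and $0\le\lambda\le1$. As in [Katayama 99], $\lambda$ denotes the whole decay factor of the traces. The initial values $Q_1$ are given, and $D_1=0$.

At step $t\ge2$ the learner receives a reward $r_t$ and a state $y_t$. It selects $a_t$ and sets

$$\delta_t=r_t+\gamma Q_{t-1}(y_t,a_t)-Q_{t-1}(y_{t-1},a_{t-1}),\tag{1}$$

$$Q_t(y,a)=Q_{t-1}(y,a)+\alpha D_t(y,a)\delta_t .\tag{2}$$

Here $D_t=\lambda D_{t-1}$ except at the pair $(y_{t-1},a_{t-1})$. At that pair, $D_t=\lambda D_{t-1}+1$ for *accumulating* traces and $D_t=1$ for *replacing* traces. In neither case are the traces of the other actions cleared.

**[2] Selectors**

A weight function $g\ge0$ defines the selector

$$\Pr(a_t=a)=\frac{g(Q_{t-1}(y_t,a))}{\sum_{a'\in A}g(Q_{t-1}(y_t,a'))}.\tag{3}$$

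We call the denominator the *normalizer* and always assume that it is positive. Boltzmann selection at temperature $\tau>0$ has $g(z)=e^{z/\tau}$.

**[3] Model of computation**

We use the real RAM. An arithmetic operation, a comparison, an evaluation of $g$, and the generation of a uniform random number in $[0,1)$ each cost one unit. We allow $O(\log|Y|)$ time for locating the record of a state.

### 2·2 Conventional approaches

**[1] Lazy updating**

[Katayama 99] stores postponed updates in a tree over the states. [Wiering 98] stores them in one global discounted sum of TD errors, and obtains a cost per step linear in $n$. For the traces defined above, both methods bring every action of the current state up to date before selecting.

**[2] Selection by search**

[Mussmann 17] draws from a Boltzmann distribution after finding about $\sqrt n$ of the largest scores. For the single largest score in the plane, the following optimal result is available.

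> **Fact 1** [Brodal 02]. A set of at most $n$ points in the plane can be maintained in $O(\log n)$ amortized time per insertion or deletion, so that an extreme point in a given direction is found in $O(\log n)$ time.

**[3] Range sampling**

Shallow cuttings [Matoušek 92] give short lists that contain the highest lines or planes over any query point. Rejection sampling from such lists is used for static halfspace sampling in [Afshani 17] and [Afshani 19].

For a changing set of planes in three dimensions, [Kaplan 21] samples a plane not above a query point in $O(\log^3n)$ expected time. Its amortized costs are $O(\log^3n)$ per insertion and $O(\log^5n)$ per deletion. [Chan 20] improves the underlying envelope structure to $O(\log^2n)$ and $O(\log^4n)$ respectively.

These structures respond to deletions by reinserting the members of damaged lists elsewhere, which accounts for several logarithmic factors. We show that in the plane the lists can be repaired in place.

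## 3. Novel Approach: Drawing from a Changing Set of Lines

We maintain at most $n$ lines $\ell(x)=q+ex$. A line is *live* from its insertion until its deletion. A query gives a real $x$ and a nondecreasing $g\ge0$. It asks for a live line drawn with probability $g(\ell(x))/Z$, where $Z=\sum_\ell g(\ell(x))$.

We assume that distinct pairs of lines cross at distinct abscissas, and that no two lines tie at a query point or at an endpoint of a cell defined below. We also assume that all queries lie in a fixed range $[-\Omega,\Omega)$. **Sec. A·2** removes these assumptions.

### 3·1 Data structure

**[1] Cuttings**

An *order* is a power of 16 that is at least 256. Let $H$ be a set of lines subject to deletions only. Write $\mathrm{Top}_k(x)$ for its $k$ highest live lines at $x$, or for all of its live lines if there are at most $k$. For a fixed order $k$, the *spread* of two points is

$$\rho(u,v)=|\mathrm{Top}_k(u)\setminus\mathrm{Top}_k(v)| .$$

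This is half the size of a symmetric difference, so it satisfies the triangle inequality.

While $H$ has more than $k$ live lines, its *cutting of order $k$* is a partition of the range into *proper cells* $[u,v)$, kept in a balanced search tree. A cell is created only when $\rho(u,v)\le k/2$. It records two things, which then stay fixed:

- its *list*, an array holding $\mathrm{Top}_k(u)\cup\mathrm{Top}_k(v)$, of length at most $2k$;
- its *roof*, the affine function that equals the $k$-th highest value at $u$ and the $k$-th highest value at $v$.

Once $H$ has at most $k$ live lines, the cutting is a single *trivial* cell. It lists all those lines, and its roof is $-\infty$.

Let $\sigma_k(x)$ be the value at $x$ of the roof of the cell containing $x$. We maintain two properties.

- **(C1)** Every live line with $\ell(x)\ge\sigma_k(x)$ is in the list of that cell.
- **(C2)** If the cell is proper, at least $k/4$ live lines satisfy $\ell(x)\ge\sigma_k(x)$.

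They imply that $\mathrm{Top}_k(x)$ is contained in the list of order $16k$ at $x$. They also imply

$$\sigma_{16k}(x)<\sigma_k(x)\quad\text{whenever the cell of order }k\text{ is proper}.\tag{4}$$

Indeed, at most $2k$ live lines reach $\sigma_k(x)$, whereas at least $4k$ reach a proper roof of order $16k$.

**[2] Stacks**

A *stack* consists of cuttings of consecutive orders for the same set. Each cutting except the highest obtains its sets $\mathrm{Top}_k(x)$ from the next one, by one tree search and linear-time selection.

A *full stack* on $m$ lines has all orders from 256 up to the first one that is at least $m$. Its highest cutting is therefore trivial. All its cells are also stored together in a priority search tree, which has the following property.

> **Fact 2** [McCreight 85]. A set of $m$ intervals can be maintained in $O(\log m)$ time per insertion or deletion, so that the $s$ intervals containing a given point are reported in $O(\log m+s)$ time.

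**[3] Windows**

Let $N=2^L$ be the least power of two with $N\ge2n$. We number the lines in order of insertion. When $N$ numbers have been used, we start a new *epoch* and reinsert the live lines.

A *window of height $w$* consists of the lines numbered $i2^w+1,\dots,(i+1)2^w$ for some $i$. It is *complete* when all these lines have been inserted.

Let $\kappa$ be the least number of the form $2^{2^i}$ with $\kappa\ge\max(L,16)$, so that $\log\kappa=O(\log L)$. For $w\ge1$, let $\mathrm{low}(w)$ be the largest power of two dividing $w$. When a window of height $w\ge1$ becomes complete, we build a stack on its live lines, with the orders from $\kappa^2$ to

$$K(w)=\bigl(\kappa\,2^{\mathrm{low}(w)}\bigr)^{24}.\tag{5}$$

The stack is maintained for the rest of the epoch. A window of height 0 has trivial cuttings of all orders, which need not be stored.

By (5), the average number of orders over all heights is only $O(\log L)$. The highest cutting of a window obtains its sets $\mathrm{Top}_{K(w)}(x)$ from the subwindows of height $w-\mathrm{low}(w)$, whose stacks are taller (Lemma 4).

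Small orders are handled locally. In every window, each cell of order $\kappa^{12}$ carries a full stack on the live lines of its own list, for as long as the cell exists.

**[4] Stages**

Put

$$b_0=2,\qquad b_j=\kappa^{2^{j-1}}\ \ (j\ge1),\qquad k_j=\kappa^{12\cdot2^j}\ \ (j\ge0).$$

The *stages* are $j=0,\dots,J$, where $J=O(\log L)$ is the least index with $k_J\ge N$. For $1\le j\le J$ we have $k_{j-1}=b_j^{12}<N$ and $k_j=b_j^{24}$.

Among the complete windows whose height is a multiple of $\log_2b_j$, let $\mathcal B_j$ be the array of the maximal ones. They partition the inserted lines according to the base-$b_j$ digits of the number of insertions. Hence

$$|\mathcal B_0|\le L,\qquad|\mathcal B_j|\le b_jL\le b_j^2\quad(j\ge1).$$

Stage 0 uses the cuttings of order $k_0$ of the windows in $\mathcal B_0$. Their cells are kept in one priority search tree.

Stage $j\ge1$ uses the orders from $b_j^{10}$ to $b_j^{24}$ of the windows in $\mathcal B_j$. These exist by (5), because $\log_2b_j$ is a power of two. Their proper cells are kept in an *index*, a segment tree of degree about $b_j$ (Lemma 5). Cells of large order change rarely, so the index can afford to tabulate the vertical order of their roofs.

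Decomposition by digits is due to [Bentley 80]. The combination of a large base with a wide search tree follows the idea of [Chan 01]. Here each range of orders has its own base.

### 3·2 Lazy repair

A proper cell *expires* when $k/4$ lines of its list have been deleted. Each line has pointers to the cells listing it, and each cell counts its losses. Expired cells are treated as in Fig. 1.

> **[Split$(u,v)$]**
> 1. Let $E=\mathrm{Top}_k(u)$, $F=\mathrm{Top}_k(v)$ and $\rho=|E\setminus F|$.
> 2. If $\rho\le k/2$, create the cell $[u,v)$ and return.
> 3. Match $E\setminus F$ with $F\setminus E$ arbitrarily. Each matched pair crosses in $(u,v)$.
> 4. Let $x$ be midway between the $\lfloor\rho/2\rfloor$-th of these crossings from the left and the next one.
> 5. Call Split$(u,x)$ and Split$(x,v)$.
>
> **[Repair of an expired cell $[u,v)$]**
> 1. Discard the cell.
> 2. While $\rho(u,v)<k/64$ and $[u,v)$ is not the whole range, discard a neighboring cell and extend $[u,v)$ over it.
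> 3. Call Split$(u,v)$.
>
> **Fig. 1** Maintenance of a cutting with more than $k$ live lines. It is initialized by Split$(-\Omega,\Omega)$. Spreads always refer to the currently live lines.

Windows are built and repaired in increasing height. Within a stack, cuttings are built and repaired in decreasing order. Thus each cutting consults only cuttings that are already valid.

One deletion may cause many cells to expire. Nevertheless, a cutting on $m$ lines creates only $O(m/k)$ proper cells during its entire life (Lemma 3). This is the same bound as for the size of one static shallow cutting.

Split is a version for $k$ lines of the bisection of an envelope at a crossing point [Eisner 76]. Local repair of cuttings for orthogonal dominance ranges appears in [Afshani 14].

### 3·3 The drawing algorithm

Fix the query $x$. Let $z_j$ be the maximum of $\sigma_{k_j}(x)$ over the windows in $\mathcal B_j$. Then $z_J=-\infty$, and we omit all stages after the first one with $z_j=-\infty$. A live line *belongs to* the first stage $j$ for which $\ell(x)\ge z_j$.

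We use rejection sampling on implicit objects called *tickets*. A ticket has a *bound* and points to a position in a list. It is *valid* if that position holds a live line that belongs to the ticket's stage and meets the ticket's condition. All cells mentioned below are those containing $x$.

A proper cell of order $k$ can issue $32k$ *cell tickets*, each with bound $\sigma_k(x)$. They point to the positions $1,\dots,32k$ in the list of order $16k$ of the same stack. Their condition is

$$\sigma_{16k}(x)\le\ell(x)<\sigma_k(x).\tag{6}$$

The stages issue tickets as follows.

- **Stage 0.** For each window in $\mathcal B_0$, take the full stack carried by its cell of order $k_0$. Every proper cell of this stack issues cell tickets. In addition, each live line of this stack with $\ell(x)\ge\sigma_{256}(x)$ gets one *direct ticket*, with bound $\ell(x)$.
- **Stage $j\ge1$, with $b=b_j$.** In each window of $\mathcal B_j$, the proper cells of orders $b^{10}\le k<b^{24}$ issue cell tickets. In addition, the window issues $2b^{10}$ *base tickets*, each with bound $z_{j-1}$. They point to the positions of its list of order $b^{10}$, and their condition is $\ell(x)\ge\sigma_{b^{10}}(x)$.

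Tickets are handled in *groups* with a common bound. In stage 0, each direct ticket is a group, and so are the tickets of each cell. In a later stage, the base tickets form one group. The index divides the cell tickets of that stage into $O(L)$ groups, raising some bounds to do so.

> **[Draw$(x,g)$]**
> 1. Compute the thresholds $z_j$ and the groups.
> 2. Choose a group with probability proportional to its size times $g(h)$, where $h$ is its bound.
> 3. Choose one of its tickets uniformly.
> 4. If the ticket is valid, return its line $\ell$ with probability $g(\ell(x))/g(h)$.
> 5. If nothing was returned, go to 2.
>
> **Fig. 2** The drawing algorithm. It does not modify the data structure, and it never computes $Z$.

### 3·4 The complexities of the proposed method

An epoch costs $O(NL\log L)$ time, which is $O(\log n\log\log n)$ per update. A query forms $O(L\log L)$ groups. It then performs an expected number $O(\log L)$ of rounds, each costing $O(L)$. The space is $O(n\log n\log\log n)$.

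## 4. Application of the Proposed Method to Sarsa(λ)

### 4·1 Fast implementation of the selectors

For $\lambda>0$ we use the global sum of [Wiering 98]. Put

$$x_t=\alpha\sum_{i=2}^t\lambda^i\delta_i,\qquad e_t=\lambda^{-t}D_t,\qquad q_t=Q_t-e_tx_t .\tag{7}$$

Then $Q_t(y,a)$ is the value at $x_t$ of the line with intercept $q_t(y,a)$ and slope $e_t(y,a)$. Although many values change at step $t$, only the line of $(y_{t-1},a_{t-1})$ changes.

We keep one structure of **Chapter 3** for each state. A step then consists of one draw, one deletion and one insertion. Since $g$ is part of the query, the temperature may change at every step at no extra cost. For greedy and ε-greedy selection, Fact 1 can replace our structure.

Clearing all traces, for example at the end of an episode, is also affordable. We replace each line of nonzero slope by the horizontal line at its current value. This needs at most one replacement for each step since the previous clearing.

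### 4·2 The cost of the normalizer

If $g$ is a fixed polynomial, the normalizer $\sum_ag(q_a+e_ax)$ is determined by $x$ and the sums $\sum_aq_a^ie_a^j$ with $i+j\le\deg g$. These sums can be maintained in constant time per step.

For any other analytic $g$, the normalizer has too many degrees of freedom. When the traces are positive and distinct, the function taking the next reward to the normalizer depends on at least $n-1$ independent parameters of the past. A program must read that many registers, however much it has precomputed.

Theorem 3 makes this precise. It also covers the target of Expected Sarsa [van Seijen 09] under Boltzmann selection. The proof counts parameters in the manner of [Pan 66] and [Abelson 80].

## 5. Discussion and Conclusion

### 5·1 Discussion

A naive implementation obtains the probability of the selected action, and the expected action value, as by-products of selection. Our results show that with eligibility traces these by-products are the expensive part of Boltzmann selection. Sarsa(λ) needs neither of them.

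The results are asymptotic, and we have made no experiments. For $N\le2^{96}$ only stage 0 exists. At such sizes one would simply keep a full stack for each window in $\mathcal B_0$, which gives an $O(\log^2n)$ method by Lemmas 3 and 6.

The update bounds are amortized, so an individual step may be slow. The slopes in (7) can grow exponentially, and we have not analyzed rounding errors. The lower bound concerns exact values and does not exclude fast approximation.

### 5·2 Conclusion

In the real RAM, tabular Sarsa(λ) with accumulating or replacing traces can be run exactly, for any nondecreasing weight function, in expected amortized time almost logarithmic in the number of actions. Under the conditions of Theorem 3, no method that maintains the exact normalizer can do this for Boltzmann selection.

Greedy and ε-greedy selection attain, in the amortized sense, the logarithmic bound considered in [Katayama 99]. Whether the factor $\log\log n$ can be removed for general stochastic selectors remains open.

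# Appendix

## A. Statements of the Results

### A·1 Theorems

**[Theorem 1]** In the model of **Sec. 2·1**, an initially empty set of at most $n$ lines can be maintained deterministically in $O(n\log n\log\log n)$ space, with the following guarantees.

1. Any $s$ insertions and deletions take $O((n+s)\log n\log\log n)$ time.
2. Given a real $x$ and a nondecreasing $g:\mathbb R\to[0,\infty)$ with $Z=\sum_\ell g(\ell(x))>0$, a query returns each live line $\ell$ with probability exactly $g(\ell(x))/Z$. Its expected time is $O(\log n\log\log n)$. Both statements hold conditionally on all earlier operations and answers.

Taking $g$ to be a step function gives halfplane sampling, by point-line duality.

**[Theorem 2]** Consider tabular Sarsa(λ) with $0\le\lambda\le1$ and accumulating or replacing traces. At each step, let the selector be (3) with a nondecreasing $g\ge0$, which may depend on the history. In the model of **Sec. 2·1**, initialization and $T$ steps can be executed exactly in expected time

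$$O\bigl(T\log|Y|+(T+|Y|n)\log n\log\log n\bigr).$$

For greedy or ε-greedy selection, with ties broken by the algorithm, the factor $\log\log n$ can be omitted.

For the lower bound we allow a stronger machine. An *analytic program* has real registers and may use real constants. In unit time it may apply to at most two registers any real analytic function with an open domain. It may branch on the sign of a register. Its addresses and other discrete data depend on the real inputs only through such branches, and each of its steps terminates. If it is randomized, we fix its random numbers.

**[Theorem 3]** Let there be one state, let $\alpha>0$, $\gamma$ and $Q_1$ be fixed, and let $0<\lambda<1$. Use replacing traces, or accumulating traces with $\lambda$ rational. Let an analytic program receive the rewards and choose actions by any rule. Let $\nu_t$ be the number of distinct actions among $a_1,\dots,a_{t-1}$. Suppose that, after receiving $r_t$ and before receiving $r_{t+1}$, the program reports one of the following:

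(a) $Z_t=\sum_ag(Q_t(a))$, where $g:\mathbb R\to(0,\infty)$ is analytic and is not a polynomial;

(b) the Boltzmann average $\bar Q_t=\sum_aQ_t(a)e^{Q_t(a)/\tau}\big/\sum_ae^{Q_t(a)/\tau}$.

Then for Lebesgue-almost every $(r_2,\dots,r_t)$, it reads in this period at least $\nu_t-1$ registers written before $r_t$ arrived.

If in (a) it reports only the probability $g(Q_t(a))/Z_t$ of one action, the bound is $\nu_t-2$. All these bounds also hold for Expected Sarsa(λ), in which $\bar Q_{t-1}$ replaces $Q_{t-1}(y_t,a_t)$ in (1).

The proofs are arranged as follows.

1. Lemma 1 shows that the cuttings are correct.
2. Lemmas 2 and 3 bound the cost of one cutting.
3. Lemmas 4 and 5 bound the costs of the windows and the indexes.
4. Lemma 6 treats the tickets.
5. **Secs. B·1–B·3** prove the theorems.

### A·2 General position

We use symbolic perturbation [Edelsbrunner 90]. Work in the ordered field of rational functions of a positive infinitesimal $\eta$. Add $\eta^i$ to the intercept of line number $i$, and put $\Omega=1/\eta$.

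The abscissa of a crossing is then a real number plus nonzero multiples of exactly two positive powers of $\eta$. These powers identify the pair of lines. A point chosen by Split involves four such powers, because the matched pairs are disjoint. Hence no query point or cell endpoint is a crossing abscissa.

Each geometric quantity used below is obtained from $O(1)$ input lines, $\Omega$ and the query by $O(1)$ operations. Its numerator and denominator therefore have $O(1)$ terms, and its sign is found in constant time.

We apply $g$ to a finite element by first setting $\eta=0$, and we put $g=0$ on negative infinite elements. By (C2), no roof is positive infinite at a real point. This extension of $g$ is nondecreasing, and it gives every line its unperturbed weight. The perturbation thus leaves the required distribution unchanged.

## B. Lemmas and Their Proofs

**[Lemma 1]** Split terminates. Whenever it bisects, both halves have spread at least $k/8$. Every unexpired cell satisfies (C1) and (C2) on the closure of its interval.

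≪Proof≫ Each half contains fewer crossing abscissas than $(u,v)$, so the recursion ends.

Suppose that Split bisects at $x$. At least $\lfloor\rho/2\rfloor\ge k/4$ matched pairs cross to the left of $x$. In such a pair, the line $\ell'\in F\setminus E$ is above the line $\ell\in E\setminus F$ at $x$. So either $\ell\notin\mathrm{Top}_k(x)$ or $\ell'\in\mathrm{Top}_k(x)$. Each such pair contributes an element to the symmetric difference of $E$ and $\mathrm{Top}_k(x)$, which gives $\rho(u,x)\ge k/8$. The pairs crossing to the right give $\rho(x,v)\ge k/8$ in the same way.

Now take a proper cell created with the sets $E$ and $F$. A live line outside $E\cup F$ is strictly below the roof at both ends, and hence throughout. This proves (C1). The lines of $E\cap F$ are on or above the roof throughout. There are at least $k/2$ of them, and fewer than $k/4$ have been deleted. This proves (C2). For a trivial cell the claim is immediate. □

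For the next two lemmas, fix a cutting of order $k$ on $m>k$ initial lines, and fix any sequence of deletions. Extend the sequence until all lines are deleted. For the analysis, regard the last proper cells as staying present until the end, instead of being replaced by the trivial cell. At every deletion, the cells present have disjoint intervals.

Call a proper cell *productive* if its spread at creation is at least $k/64$ and at least $k/64$ lines of its list are deleted while it is present.

**[Lemma 2]** There are $O(m/k)$ productive cells.

≪Proof≫ We count by random sampling, in the style of [Clarkson 89]. Let $S$ contain each initial line independently with probability $1/k$. The history of the cutting does not depend on $S$.

At a point that is not a crossing abscissa, call the highest live line of $S$ the *leader*. A line that leads at two points leads between them. A deletion *marks* a present cell if both of the following hold:

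- the deleted line is the leader at one or both ends of the cell;
- the two ends have different leaders just before or just after the deletion.

(1) *There are at most $4|S|$ marks.*

Consider the deletion of $\ell\in S$, and let $I$ be the interval on which $\ell$ leads. At most two cells have exactly one end in $I$.

Suppose that $j\ge1$ marked cells have both ends in $I$. After the deletion, at least $j+1$ distinct lines lead at their ends. Exclude the leaders at the leftmost and the rightmost of these ends. Each of the remaining lines, at least $j-1$ in number, leads only inside $I$. It therefore led nowhere before the deletion.

A line that leads somewhere continues to do so until it is deleted, so it becomes a leader for the first time at most once. Thus each deletion from $S$ makes at most three marks plus one for each new leader. The total is at most $4|S|$.

(2) *Each productive cell is marked with probability at least an absolute constant.*

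Let the cell be $[u,v)$, created with the sets $E$ and $F$. Put $U=E\cup F$, and let $\Delta\subset U$ consist of the lines deleted while the cell is present. Call $X\subset U$ *forcing* if $S\cap U=X$ implies that the cell is marked.

Suppose that $\ell\in E$ is above $\ell'\in F$ at $u$ and below it at $v$, and that one of the two is in $\Delta$. Then $\{\ell,\ell'\}$ is forcing. Indeed, if $S\cap U=\{\ell,\ell'\}$, they are the leaders at $u$ and $v$ until the first of them is deleted.

We claim that every triple $(\ell_1,\ell_2,\ell_3)\in(E\setminus F)\times(F\setminus E)\times\Delta$ contains a forcing set of size 2 or 3. If $\ell_1$ or $\ell_2$ is in $\Delta$, take $\{\ell_1,\ell_2\}$. Otherwise there are three cases.

- If $\ell_3\in E\setminus F$, take $\{\ell_3,\ell_2\}$.
- If $\ell_3\in F\setminus E$, take $\{\ell_1,\ell_3\}$.
- If $\ell_3\in E\cap F$, then $\ell_3$ is above $\ell_2$ at $u$ and above $\ell_1$ at $v$. If it is below $\ell_1$ at $u$, take $\{\ell_1,\ell_3\}$. If it is below $\ell_2$ at $v$, take $\{\ell_3,\ell_2\}$. Otherwise take all three lines. Then $\ell_3$ leads at both ends, and its deletion leaves $\ell_1$ leading at $u$ and $\ell_2$ leading at $v$.

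There are at least $(k/64)^3$ triples. Since $|U|\le2k$, a set $X$ of size 2 or 3 is contained in at most $12k^{3-|X|}$ of them. Moreover,

$$\Pr(S\cap U=X)\ge k^{-|X|}(1-1/k)^{2k}\ge k^{-|X|}/16 .$$

These events are disjoint for different $X$. So the cell is marked with probability at least $1/(192\cdot64^3)$.

By (1), the expected number of marks is at most $4m/k$. Together with (2), this proves the lemma. □

**[Lemma 3]** The cutting creates $O(m/k)$ cells in total. Its construction and maintenance need $O(m/k)$ queries for $\mathrm{Top}_k$, and $O(m+(m/k)\log m)$ further time.

Consequently, a full stack on $m\ge2$ lines costs $O(m\log m)$ time in total. It reports all its cells containing a given point in $O(\log m)$ time.

≪Proof≫ Call a cell *bisected* if it is created in a recursive call of Split. Its spread at creation is at least $k/8$, by Lemma 1. Any other proper cell is the only cell made by the initialization or by some repair. By step 2 of the repair, it has spread at least $k/64$ or covers the whole range.

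Let $R$ be the number of repairs. Each starts from an expired cell, which is productive or covers the whole range. Cells covering the whole range are present during disjoint periods, so at most $4m/k$ of them expire. Lemma 2 now gives $R=O(m/k)$.

At most $R+1$ proper cells are not bisected. At most $2R$ cells start a repair or are the last neighbor discarded in a repair. We show that every other bisected cell is productive.

If such a cell stays until the end, its whole list is deleted, so it is productive. Otherwise it is discarded in step 2, and the loop continues afterward. The growing interval then has spread less than $k/64$ both before and after absorbing the cell. By the triangle inequality, the current spread of the cell is less than $k/32$.

Suppose that this cell was created with the sets $E$ and $F$ and has lost $f$ lines. Let $E'$ and $F'$ be the current top sets at its ends. The survivors of $E$ lie in $E'$ and the survivors of $F$ lie in $F'$. In particular $|F'\setminus F|\le f$. Therefore

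$$k/32>|E'\setminus F'|\ge|E\setminus F|-2f\ge k/8-2f .$$

So $f>k/64$, and the cell is productive. Lemma 2 now bounds the total number of cells by $O(m/k)$.

The number of calls of Split and of iterations of step 2 is proportional to the number of cells. Each needs $O(1)$ queries and $O(k+\log m)$ further time, using linear-time selection for the median crossing. The lists have total length $O(m)$, and each entry is counted as a loss at most once. This proves the time bound.

In a full stack a query costs $O(k+\log m)$. Summing $O(m+(m/k)\log m)$ over its $O(\log m)$ orders gives $O(m\log m)$. The stack creates $O(m)$ cells in total, and one cell of each order contains a given point. Fact 2 completes the proof. □

**[Lemma 4]** The stacks of all windows, the full stacks carried by their cells, and the priority search tree of stage 0 cost $O(NL\log L)$ time per epoch.

≪Proof≫ (1) *The highest cutting of a window of height $w\ge1$ can obtain $\mathrm{Top}_K(x)$, where $K=K(w)$, in $O(K)$ time.*

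Put $w'=w-\mathrm{low}(w)$ and $f=2^{\mathrm{low}(w)}$. If $w'=0$, the window has at most $f\le K$ lines and the cutting is trivial.

Otherwise the window consists of $f$ *parts* of height $w'$. Since $\mathrm{low}(w')\ge2\,\mathrm{low}(w)$, we have $K(w')\ge16K$. Each part can therefore supply its own $\mathrm{Top}_k(x)$, for any order $\kappa^2\le k\le K$, in $O(k+L)=O(k)$ time.

First fetch the top $k=\kappa^2$ lines of every part. Call a part *open* if its current $k$ is less than $K$ and its last fetch returned $k$ lines. While an open part exists, do the following.

- Choose the open part whose lowest fetched value $\mu$ is greatest, and declare its fetched lines *confirmed*.
- If at least $K$ lines are now confirmed in total, stop.
- Otherwise multiply this part's $k$ by 16 and fetch again.

The successive values of $\mu$ do not increase. If the loop stops with at least $K$ confirmed lines, they all have values at least the last $\mu$, and all unfetched lines of open parts have smaller values. In any case, a part that is not open has supplied its entire $\mathrm{Top}_K(x)$. So the fetched lines contain the answer, which we extract by selection.

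Fewer than $2K$ lines are confirmed, and a part with $k>\kappa^2$ has at least $k/16$ confirmed lines. The fetches thus cost $O(f\kappa^2+K)=O(K)$. A heap for the values $\mu$ adds $O(L)$ per fetch, which is absorbed because $k\ge L$.

(2) *Summation.*

All orders in a window's stack are at least $L$. By (1) and Lemma 3, each of its cuttings costs $O(2^w)$ in total, and this includes the trivial ones. The stack has $O(\log L+\mathrm{low}(w))$ cuttings, and there are $N/2^w$ windows of height $w$. Since

$$\sum_{w=1}^L\mathrm{low}(w)\le\sum_{2^i\le L}2^i\cdot\frac L{2^i}=O(L\log L),$$

these stacks cost $O(NL\log L)$.

The lists of order $\kappa^{12}$ have total length $O(NL)$. By Lemma 3, their full stacks cost $O(\log\kappa)=O(\log L)$ per entry.

Finally, there are $O(N)$ trivial cells and $O(NL/\kappa^{12})$ proper cells of this order. A window belongs to $\mathcal B_0$ during at most one period. Each of these cells therefore enters and leaves the priority search tree at most once, at cost $O(L)$. □

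**[Lemma 5]** For each stage $j\ge1$, an index can be maintained in $O(NL)$ time per epoch with the following properties.

1. Given $x$, it finds $z_j$ and divides the cell tickets of the stage into $O(L)$ groups, in $O(L)$ time.
2. The bound of a group is at least the original bound of each member. This raising of bounds at most doubles the sum of $g(\text{bound})$ over the tickets.
3. The $i$-th ticket of a group is found in $O(L)$ time.

≪Proof≫ Write $b=b_j$. The stage uses $M=O(b^2\log b)$ cuttings, so at most $M$ of its cells contain any one point.

(1) *Structure.*

The endpoints of all cells indexed so far in the epoch divide the range into half-open intervals. Make these the leaves of a B-tree with degrees between $b$ and $2b$, except that the root may have fewer children. Endpoints are never removed. By Lemma 3 there are $O(NL)$ of them, so the depth is $O(L/\log b)$.

Each node represents the union of the intervals below it. Assign a proper cell to a node if the cell contains the node's interval and either the node is the root or the cell does not contain the parent's interval. Each node receives at most $M$ cells. Each indexed cell containing $x$ is assigned to exactly one node on the search path of $x$.

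The crossings of the roofs assigned to a node cut its interval into $O(M^2)$ pieces. On each piece the vertical order of these roofs is fixed. For each piece we store:

- the highest roof of order $b^{24}$, if there is one;
- the cells of smaller orders, sorted by decreasing roof, with prefix sums of their numbers of tickets;
- for each $p$, the cell that issues ticket number $2^p$ in this ordering.

There are at most $32Mb^{24}$ tickets, so $p$ takes $O(\log b)$ values. The table of one node can be built in $O(M^3\log M)=O(b^7)$ time.

(2) *Queries.*

At each node on the path of $x$, binary searches find the piece and the next child. The tickets with numbers in $[2^p,2^{p+1})$ form a group, with the bound of ticket $2^p$. This takes $O(\log b)$ time per node and $O(L)$ in total. The stored highest roofs give $z_j$, which is $-\infty$ if there are none. A binary search in the prefix sums finds a specified ticket.

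Let $\omega_1\ge\omega_2\ge\cdots$ be the values of $g$ at the original bounds in one node. For $p\ge1$,

$$2^p\omega_{2^p}\le2\sum_{2^{p-1}<i\le2^p}\omega_i .$$

Summing over $p$ and adding the first ticket proves property 2.

(3) *Updates.*

The cells assigned to a node are determined by its interval, its parent's interval and the current set of cells. When one cell is inserted or removed, the only affected nodes are the following:

- nodes on the search paths of the cell's two endpoints;
- nodes produced by B-tree splits along these paths;
- the children of these nodes.

There are $O(bL)=O(b^2)$ of them.

We rebuild each affected node after all cuttings have been repaired. Searching the $M$ cuttings at the left end of its interval gives the candidate cells in $O(ML)$ time. We keep those assigned to the node and rebuild its table. Thus one cell insertion or removal costs $O(b^9)$.

A window belongs to $\mathcal B_j$ during at most one period. By Lemma 3, a window of height $w$ ever has only $O(2^w/b^{10})$ proper cells of orders at least $b^{10}$. It therefore costs the index $O(2^w)$ time. The sum over all windows is $O(NL)$. □

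**[Lemma 6]** Every live line has exactly one valid ticket, and the bound of this ticket is at least the value of the line at $x$. After grouping, the sum $\widetilde Z$ of $g(\text{bound})$ over all tickets satisfies $\widetilde Z\le520(J+1)Z$.

≪Proof≫ (1) *Existence and uniqueness.*

Let $\ell$ belong to stage $j$. It lies in exactly one window of $\mathcal B_j$, and in that window $\ell(x)\ge z_j\ge\sigma_{k_j}(x)$.

Suppose $j=0$. By (C1), $\ell$ is in the list of order $k_0$, and hence in the full stack on that list. The roofs of this stack decrease to $-\infty$, by (4). So exactly one of two things happens: $\ell$ has a direct ticket, or (6) holds for exactly one $k$. In the second case, (C1) places $\ell$ in the list of order $16k$. That list has at most $32k$ entries, so exactly one cell ticket of order $k$ points to $\ell$.

Suppose $j\ge1$, and write $b=b_j$. If $\ell(x)\ge\sigma_{b^{10}}(x)$, then $\ell$ has one valid base ticket and no valid cell ticket. The bound $z_{j-1}$ exceeds $\ell(x)$, because $\ell$ belongs to no earlier stage. Otherwise (6) holds for exactly one order $b^{10}\le k<b^{24}$, and we argue as before.

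(2) *Total weight.*

Take any stack, and let $v_1>v_2>\cdots$ be the values of its live lines at $x$. For a proper cell of order $k$, (C2) gives $v_{k/4}\ge\sigma_k(x)$. Therefore

$$32k\,g(\sigma_k(x))\le256\sum_{k/8<i\le k/4}g(v_i).$$

These ranges of $i$ are disjoint for different orders. The stacks used by one stage are built on disjoint sets of lines. Hence the cell tickets of a stage weigh at most $256Z$ before grouping, and at most $512Z$ afterward by Lemma 5.

The direct tickets weigh at most $Z$.

A stage $j\ge1$ that is not omitted has at most $b^2\cdot2b^{10}=2k_{j-1}$ base tickets. Their bound $z_{j-1}$ is the roof of a proper cell of order $k_{j-1}$. By (C2), $k_{j-1}\,g(z_{j-1})\le4Z$, so they weigh at most $8Z$. Adding over the stages proves the claim. □

### B·1 The proof for Theorem 1

≪Proof≫ By Lemmas 4 and 5 and $J=O(\log L)$, an epoch costs $O(NL\log L)$ time. This also bounds the space. Each finished epoch contains at least $N-n\ge N/2$ insertions other than reinsertions. This proves part 1.

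Now consider a query. Fact 2 finds the at most $L$ cells of stage 0 in $O(L)$ time. By Lemma 3, the full stack of each supplies its groups in $O(\log L)$ time. Each later stage takes $O(L)$ time by Lemma 5. So all groups, and the prefix sums of their weights, are ready in $O(L\log L)$ time.

A round of Fig. 2 takes $O(L)$ time. We choose the group by binary search. All group sizes are polynomial in $N$, so a uniform ticket number is also found by binary search. One tree search locates the list to which the ticket points. Validity is then tested by $O(J+1)$ comparisons.

By Lemma 6, a round returns a given line $\ell$ with probability exactly $g(\ell(x))/\widetilde Z$. The returned line therefore has the required distribution. The expected number of rounds is $\widetilde Z/Z=O(\log L)$.

The structure is deterministic and each query uses fresh random numbers. These statements thus hold conditionally on the whole past. □

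### B·2 The proof for Theorem 2

≪Proof≫ Let $\lambda>0$. By (7), $e_t(x_t-x_{t-1})=\alpha D_t\delta_t$. Substituting this into (2) gives

$$q_t=Q_{t-1}-e_tx_{t-1}=q_{t-1}+(e_{t-1}-e_t)x_{t-1}.\tag{8}$$

For every pair other than $(y_{t-1},a_{t-1})$ we have $e_t=e_{t-1}$, and hence $q_t=q_{t-1}$. For that pair, $e_t=e_{t-1}+\lambda^{-t}$ with accumulating traces and $e_t=\lambda^{-t}$ with replacing traces. Equation (8) gives its new intercept.

At step $t$ we draw $a_t$ from the structure of $y_t$ at the point $x_{t-1}$. We evaluate two lines to obtain $\delta_t$, replace one line, and update $\lambda^t$ and $x_t$. If $\lambda=0$, we instead use horizontal lines at the values $Q$, of which only one changes per step.

By Theorem 1, each action has the conditional distribution (3), and the total time is as stated.

A greedy action corresponds to an extreme point of the set of points $(e,q)$ in the direction $(x_{t-1},1)$. Actions with equal points are kept together by means of a balanced search tree. Fact 1 gives the bound for greedy selection. For ε-greedy selection we add a coin toss and a uniform choice. □

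### B·3 The proof for Theorem 3

≪Proof≫ (1) *The execution is locally constant almost everywhere.*

Each finite prefix of an execution makes its next tested quantity an analytic function of the rewards on an open set. The points where an analytic function vanishes without vanishing in a neighborhood form a null set. There are countably many prefixes.

Hence almost every reward vector has a box around it on which the execution up to the report is the same. This includes the addresses and the actions. Fix such a box, and write $\nu=\nu_t$. On the box all traces are constant.

(2) *The values have full rank.*

Let $z\in\mathbb R^\nu$ consist of the values $Q_t(a)$ of the $\nu$ tried actions. The other values are constant.

For both Sarsa and Expected Sarsa, $\delta_i-r_i$ is an analytic function of the earlier rewards. So the map from rewards to TD errors has a triangular Jacobian with unit diagonal.

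We have $Q_t=Q_1+\alpha\sum_{i=2}^t\delta_iD_i$. The vectors $D_i$ that immediately follow the first selection of each action form a triangular basis of $\mathbb R^\nu$. Thus the Jacobian of $z$ with respect to $(r_2,\dots,r_t)$ has rank $\nu$ everywhere on the box. In particular, the image of the box is open.

Let $C$ be this Jacobian without its last column. Then $C$ has rank at least $\nu-1$. Moreover,

$$z_a=\psi_a(r_2,\dots,r_{t-1})+d_ar_t,\qquad d_a=\alpha D_t(a)>0,\tag{9}$$

with $\psi_a$ analytic. So $C$ does not depend on $r_t$.

The numbers $d_a$ are distinct. Replacing traces of different tried actions are different powers of $\lambda$. The difference of two accumulating traces is a nonzero polynomial in $\lambda$ with coefficients in $\{0,\pm1\}$, and such a polynomial has no rational root in $(0,1)$.

(3) *The partial derivatives are linearly independent.*

Write the reported quantity as $G(z)$. We claim that $r_2,\dots,r_{t-1}$ can be fixed within the box so that the $\nu$ functions $\varphi_a(r_t)=\partial G/\partial z_a$ are linearly independent.

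In case (a), $\varphi_a=g'(z_a)$. The Wronskian of these functions is

$$\det\bigl[d_a^{\,i}\,g^{(i+1)}(z_a)\bigr]_{0\le i<\nu,\ a}.$$

This is an analytic function of $z\in\mathbb R^\nu$. At $z=(\zeta,\dots,\zeta)$ it equals a nonzero Vandermonde determinant times $\prod_{i=1}^{\nu}g^{(i)}(\zeta)$. The product is nonzero for some $\zeta$, because $g$ is analytic and is not a polynomial. So the Wronskian cannot vanish on the whole open image of the box, and the claim follows.

In case (b), fix the earlier rewards arbitrarily within the box. Suppose that $\sum_ac_a\varphi_a=0$ on an interval of $r_t$, with some $c_a\ne0$. Differentiating $G$ and clearing denominators gives

$$\sum_{a\text{ tried}}\ \sum_{a'\in A}c_a\,(\tau+z_a-z_{a'})\,e^{(z_a+z_{a'})/\tau}=0,$$

where $z_{a'}$ denotes the constant value of $a'$ if it is untried. By analyticity this holds for all real $r_t$.

Choose $a$ with the largest $d_a$ subject to $c_a\ne0$, and choose $a'$ with the largest $d_{a'}$. The corresponding term has a strictly larger exponential rate in $r_t$ than every other nonzero term. Its factor $\tau+z_a-z_{a'}$ equals $\tau$ if $a=a'$, and is a nonconstant affine function otherwise. Letting $r_t\to\infty$ gives a contradiction.

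(4) *Counting the registers.*

Fix the earlier rewards as in (3), and regard the derivatives $\partial G/\partial r_i$ for $i<t$ as functions of $r_t$. They equal $\sum_aC_{ai}\varphi_a$. By (2) and (3), they span a space of dimension at least $\nu-1$.

Suppose that the program reads $p$ registers written before $r_t$ arrived. Their contents $m_1,\dots,m_p$ are analytic functions of the earlier rewards. The report is $\Phi(m_1,\dots,m_p,r_t)$ for an analytic function $\Phi$. By the chain rule, the same derivatives lie in the span of the $p$ functions $\partial\Phi/\partial m_1,\dots,\partial\Phi/\partial m_p$ of $r_t$. Hence $p\ge\nu-1$.

Finally, suppose that only the probability of an action $a$ is reported. By (9), $Q_t(a)$ is determined by $r_t$ and at most one analytic function of the earlier rewards. Dividing $g(Q_t(a))$ by the report gives $Z_t$. So $Z_t$ is an analytic function of $r_t$ and at most $p+1$ such functions, and the argument above yields $p+1\ge\nu-1$. □
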